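# Square-root acceleration of under-relaxed gradient-type methods in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steepest descent (SD) and minimal residual (MR) methods for strictly convex quadratics when the optimal steplength is multiplied by a fixed factor $\sigma\in(0,1)$. Chehab, Kemlin, Raydan and Saad analyzed the Rayleigh quotients of relaxed SD assuming that only the two extreme eigenmodes are present. We prove that this two-mode regime attracts a set of initial vectors of positive measure. The result holds for every matrix with large condition number $\kappa$, whatever its order and interior spectrum, and for a proportion of the factors $\sigma$ that is bounded below independently of the matrix. On this set the Rayleigh quotients approximately follow the arcsine law, and the convergence factor is $1-2(1-\sqrt{1-\sigma})\kappa^{-1/2}+O(\kappa^{-4/7})$. Thus a constant relaxation can reach the order $\sqrt\kappa$ of the conjugate gradient method in every dimension.

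**Keywords:** gradient-type methods, relaxation, Rayleigh quotients, invariant measures

**AMS Subject Classification:** 65F10, 65K05, 37E10, 37D25

## 1 Introduction

We consider the minimization of $\frac12x^\top Ax-b^\top x$, where $A$ is symmetric positive definite (SPD), by the iteration
$$
x_{k+1}=x_k+\sigma\alpha_kr_k,\qquad r_k=b-Ax_k,\qquad \alpha_k=\frac{r_k^\top A^{p-1}r_k}{r_k^\top A^pr_k}. \tag{1}
$$
The choices $p=1$ and $p=2$ give the SD and MR methods. For $\sigma=1$ the residuals end up zigzagging between the two extreme eigenvectors [1, 16], and the worst-case number of iterations is proportional to the condition number $\kappa$.

It has long been observed that a fixed $\sigma<1$ makes the iteration chaotic and much faster; see [15, Chapter 7] and [8, 10]. The available bounds [14, 18] do not show this gain, since they give a convergence factor $1-O(1/\kappa)$. Haycroft, Pronzato, Wynn and Zhigljavsky [10] analyze the regular ranges $\sigma>1$ and $\sigma<4\kappa/(1+\kappa)^2$, and explore the remaining range numerically. The order $\sqrt\kappa$ has been proved for other methods, in which the inverse steplengths are made to follow the arcsine law [3, 12, 17].

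Chehab, Kemlin, Raydan and Saad [7] base their acceleration schemes on two observations about (1): the intermediate eigenmodes fade, and the residual repeatedly comes close to an eigenvector. Their main theoretical result [7, Theorem 5.5] concerns SD with only the two extreme modes present. It describes one step of the Rayleigh quotient, gives a criterion for it to cross $\sigma(\lambda_1+\lambda_n)/2$, and proves its convergence when $\sigma$ is close to 2. The decay of the intermediate modes is proved there only for a model with independent random shifts, and is left open for SD and MR. The question is delicate, since the experiments reported in [16, Remark 3] typically show no such decay.

In this paper we prove that the reduction to two modes is valid on a set of positive measure, for SD and MR, in every dimension. On this set we determine the distribution of the Rayleigh quotients, the frequency of their oscillations, the frequency of alignment with an eigenvector, and the convergence rate.

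Three ingredients of the proof are adapted from the theory of dynamical systems:

- parameter exclusion, after Jakobson, Benedicks and Carleson, and Tsujii [6, 11, 19];
- transfer operators on functions of bounded variation [5];
- the principle that negative transverse growth rates produce a basin of positive measure [2, 4].

The main new step is to determine the sign of these growth rates. They all vanish in the limit $\kappa=\infty$, so the sign is decided by a correction of order $\kappa^{-1/2}$. We compute this correction and show that, for suitable $\sigma$, it is negative for all intermediate eigenvalues at once.

Section 2 states the result. Section 3 studies the two-dimensional iteration, and Section 4 the growth rates of the intermediate modes. Section 5 completes the proof in arbitrary dimension.

## 2 Relaxed iterations for quadratic functionals

**General considerations.** Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A$, and let $\kappa=\lambda_n/\lambda_1$. The residuals stay in the span of the projections of $r_0$ on the eigenspaces, so we may treat the eigenvalues as simple. Let $\beta_{i,k}$ be the components, in an orthonormal eigenbasis, of the unit vector along $A^{(p-1)/2}r_k$. With $\bar\lambda_k=1/\alpha_k$ and $\xi_k=\bar\lambda_k/\sigma$,
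$$
\bar\lambda_k=\sum_i\lambda_i\beta_{i,k}^2,\qquad \beta_{i,k+1}=\frac{\xi_k-\lambda_i}{s_k}\,\beta_{i,k}, \tag{2}
$$
where $s_k>0$ is a normalization factor. This recurrence does not depend on $p$. We use the coordinates
$$
\tan\theta=\frac{\beta_n}{\beta_1},\qquad y_i=\frac{\beta_i^2}{\beta_1^2+\beta_n^2}\quad(1<i<n).
$$
Here $\theta\in\mathbb T=\mathbb R/\pi\mathbb Z$ is represented in $[-\pi/2,\pi/2]$, and $m=d\theta/\pi$. The setting of [7, Theorem 5.5] is $y=0$.

**Main result.** The *frequency* of a property is the limit of the proportion of indices $k<N$ at which it holds.

**Theorem 2.1.** *Let $\Sigma\subset(0,1)$ be a compact interval of positive length. There are $c_0,\kappa_0>0$ and, for each $\kappa\ge\kappa_0$, a set $\Sigma_\kappa\subset\Sigma$ of Lebesgue measure at least $c_0$ with the following property. Let $\sigma\in\Sigma_\kappa$, let $p\ge1$, and let $A$ be any SPD matrix with condition number $\kappa$. Then the following statements hold for all $r_0$ in a set $\mathcal B$ of positive Lebesgue measure.*

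*(a) For $1<i<n$, the component $\beta_{i,k}$ tends to zero geometrically.*

*(b) The empirical distribution of the $\bar\lambda_k$ converges weakly. Its limit is within $O(\kappa^{-1/2}\log^3\kappa)$, in total variation, of the arcsine law*
$$
\frac{d\lambda}{\pi\sqrt{(\lambda-\lambda_1)(\lambda_n-\lambda)}}.
$$
*The Rayleigh quotient changes sides relative to $\sigma(\lambda_1+\lambda_n)/2$ with frequency $\frac4\pi\arcsin\sqrt{\sigma/2}+o(1)$.*

*(c) For fixed $t>0$, the angle between $A^{(p-1)/2}r_k$ and the lowest eigenspace is smaller than $t/\sqrt\kappa$ with frequency $(2t/\pi+o(1))/\sqrt\kappa$.*

*(d) The convergence factor is*
$$
\lim_{k\to\infty}\|r_k\|^{1/k}=1-\frac{2\,(1-\sqrt{1-\sigma})}{\sqrt\kappa}+O(\kappa^{-4/7}).
$$

*Moreover, the $m$-measure of the set of $\theta_0$ for which $(\theta_0,y_0)$ corresponds to a vector of $\mathcal B$ tends to $1$ as $y_0\to0$. The error terms in (b)–(d) refer to $\kappa\to\infty$ and depend only on $\Sigma$, and on $t$ in (c).*

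**Remark 2.2 (Scope).** Statement (d) cannot hold for every $r_0$. The two-mode orbit with $\bar\lambda_k\equiv\sigma(\lambda_1+\lambda_n)/2$ has factor $(\kappa-1)/(\kappa+1)$. We do not claim the theorem for almost every $r_0$ or almost every $\sigma$. The constants $c_0,\kappa_0$ are not computed, and the measure of $\mathcal B$ is not bounded below uniformly in $A$.

**Remark 2.3 (The constant).** As $\sigma\to1$, the constant in (d) tends to 2, the constant of the Chebyshev and conjugate gradient bounds. For the Poisson matrix of [7] ($\kappa\approx390$, $\sigma=0.8$, tolerance $10^{-15}$), the leading term gives about 620 iterations, against 674 reported there. This is only an illustration, as the theorem does not certify that run.

**Conventions.** We put
$$
q=1-\sigma,\qquad \varepsilon=\kappa^{-1/2},\qquad \delta=\sqrt{q/(\kappa-\sigma)}.
$$
Constants $c,C>0$ depend only on $\Sigma$, except in Lemma 5.1. We write $a\asymp a'$ when $a/a'$ lies between two such constants. Two small numbers $\varrho$ and $\eta$ will be fixed, in this order, and $\kappa$ is then taken large.

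## 3 Analysis of the two-dimensional iteration

### 3.1 Preliminaries

For $y=0$ and $u=\tan\theta$, recurrence (2) becomes $u\mapsto F(u)$, where
$$
F(u)=u\,\frac{a_1u^2-a_2}{u^2+\delta^2},\qquad a_1=q+\sigma\delta^2,\qquad a_2=\sigma-(1+\sigma)\delta^2 .
$$
Its limit for $\kappa=\infty$ is the generalized Boole map $F_0(u)=qu-\sigma/u$. Let $f$ and $f_0$ be the corresponding odd maps of $\mathbb T$. The map $F_0$ preserves the upper half-plane and fixes $i$, so $f_0$ preserves $m$ [13]. It is expanding, since
$$
f_0'=\frac{qu^2+\sigma}{q^2u^2+\sigma^2}\ge\min(1/q,1/\sigma)>1 .
$$

We also have $F(\pm i)=\pm i$. The critical points of $F$ solve
$$
a_1u^4+(3a_1\delta^2+a_2)u^2-a_2\delta^2=0 .
$$
Two of them lie on the imaginary axis, which is invariant. The other two give the critical points $\pm e$ of $f$, with $e=\delta+O(\delta^3)$. We set
$$
v_0=f(-e),\qquad v_k=f^k(v_0),\qquad D_k=|(f^k)'(v_0)|,\qquad Y=\tan v_0=\frac{\sigma}{2\delta}\big(1+O(\delta^2)\big).
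$$
Let $d(\theta)=\operatorname{dist}(\theta,\{\pm e\})$ and $H=\{|\theta|<\varepsilon^{1/2}\}$. For $\theta\in H$, let $\Delta(\theta)$ be the length of the $f$-image of the arc joining $\theta$ to the nearest critical point.

**Lemma 3.1.** *(a) For $|\theta|\ge C\varepsilon$ and $i+j\le2$, we have $|\partial_\sigma^i\partial_\theta^j(f-f_0)|\le C\varepsilon^2|\theta|^{-1-j}$. On all of $\mathbb T$, the derivatives of $f$ of order at most two in $(\theta,\sigma)$ are $O(\varepsilon^{-4})$.*

*(b) We have $|f'|\ge c\min(1,d/\varepsilon)$ on $\mathbb T$. On $H$,*
$$
|f'|^2\ge c\,\varepsilon^{-1/2}\Delta,\qquad c\,d^2\le\Delta\le C\varepsilon^{-4}d\,|f'| .
$$

**Proof.** Part (a) follows by differentiating $\cot f=(u+\delta^2/u)/(a_1u^2-a_2)$. For (b), put $u=-\delta s$ in $H$, so that
$$
\cot f=\frac{\delta(s+1/s)}{a_2-a_1\delta^2s^2}.
$$
There are three cases.

- For $s\ge2$, we have $|f'|\asymp1$ and $\Delta\le C\varepsilon^{1/2}$.
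- For $\frac12\le s\le2$, we have $|f'|\asymp d/\varepsilon$ and $\Delta\asymp d^2/\varepsilon$.
- For $s\le\frac12$, we have $|f'|\asymp(s+\delta)^{-2}$ and $\Delta\le C\delta/(s+\delta)$.

This gives the lower bounds on $|f'|$. The bounds on $\Delta$ follow by integrating $cd\le|f'|\le C\varepsilon^{-4}d$. ∎

Using (a) and a smooth cutoff, we extend the restriction of $f$ to $\mathbb T\setminus H$ to a map $\hat f$ of $\mathbb T$ that is $O(\varepsilon^{1/2})$-close to $f_0$ in $C^2$, jointly in $(\theta,\sigma)$. Thus $\hat f'\ge\Lambda$ for a constant $\Lambda>1$.

**The variable $w=u^2$.** In this variable $F_0$ becomes $S(w)=(qw-\sigma)^2/w$. Put
$$
w_1=\sigma/q,\qquad w_*=\sigma/(2-\sigma)<w_1,\qquad \theta_*=\arctan\sqrt{w_*}.
$$
Then $S(w_1)=0$, $S(w_*)=w_*$, $S(-1)=-1$ and $f_0(\theta_*)=-\theta_*$.

Since $S(w)=q^2(w+w_1^2/w)-2q\sigma$ is a Joukowski map, it has two inverse branches on $\hat{\mathbb C}\setminus[-4q\sigma,0]$. These are $G$, with $|G|>w_1$, and $g=w_1^2/G$.

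The branch $G$ maps both the upper half-plane and $\hat{\mathbb C}\setminus[-1,0]$ into themselves. It has an attracting fixed point at $\infty$. Its Koenigs function
$$
K(w)=\lim_{j\to\infty}\frac{q^{-2j}}{G^j(w)}
$$
is therefore holomorphic and injective on $\hat{\mathbb C}\setminus[-1,0]$, and analytic in $\sigma$. It satisfies $K\circ G=q^2K$ and $K(w)\sim1/w$ at infinity. It is positive and decreasing on $(0,\infty)$, and negative on $(-\infty,-1)$.

Finally, when $\sigma\lambda_i\ge\lambda_1$ we define $t_i\in[0,\pi/2)$ by
$$
\sin^2t_i=\frac{\sigma\lambda_i-\lambda_1}{\lambda_n-\lambda_1}.
$$
These are the angles at which $\xi=\lambda_i$. In particular, $t_n$ depends only on $(\sigma,\kappa)$, and $t_n=\arctan\sqrt{w_1}+O(\varepsilon^2)$.

### 3.2 Choice of the relaxation parameter

We first select the values of $\sigma$ for which the critical orbit lands near $\theta_*$. Let
$$
\ell(\sigma)=\frac{\log\big(K(w_*)/K(Y^2)\big)}{2\log(1/q)}=\frac{\log\kappa+O(1)}{2\log(1/q)} ,
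$$
where the term $O(1)$ is bounded in $C^1$. Then $-\ell'\asymp\log\kappa$.

A *window* is an interval $I=\{\sigma:|\ell(\sigma)-l|\le\eta\}$ contained in $\Sigma$, with $l$ an integer. It has length $|I|\asymp\eta/l$, and the windows have total length at least $c\eta$.

In a window we have $Y^2=G^l(W)$ with $W=w_*+O(\eta)$, and $q^l\asymp\varepsilon$. The first $l$ iterates of $v_0$ move geometrically away from the fixed point $\pi/2$. By Lemma 3.1(a),
$$
D_j\asymp q^{-j},\qquad \tfrac\pi2-v_j\asymp\varepsilon q^{-j},\qquad |v_j-f_0^j(v_0)|\le C\varepsilon^2q^{-j}\qquad(0\le j\le l). \tag{3}
$$
Furthermore, $v_j\ge t_n+c$ for $j<l$, and $v_l=\theta_*+O(\eta)$.

Let $Z=\{\pm e,\pm t_n\}$ and $N_0=\lfloor\varepsilon^{-1/100}\rfloor$. Define
$$
(\varrho_j,\zeta_j)=\begin{cases}\big(\varrho\,(1+(j-l)_+)^{-2},\ \varepsilon^{1/10}\big),&j\le N_0,\\ \big(j^{-2000},\ j^{-6000}\big),&j>N_0.\end{cases}
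$$
A parameter in a window is *$k$-good* if $\operatorname{dist}(v_j,Z)\ge\varrho_j$ for all $j<k$. It is *good* if this holds for all $j$. For $\theta\in H$ put
$$
R(\theta)=\min\{j\ge1:\ \Delta(\theta)D_{j-1}\ge\zeta_j\},
$$
and put $R=1$ outside $H$. This is the time during which $\theta$ follows a critical orbit.

**Lemma 3.2.** *Let $\sigma$ be $k$-good.*

*(a) For $j\le k$, we have $D_j\ge\Lambda^{\sqrt j}$.*

*(b) If $\theta\in H$ and $R=R(\theta)\le k+1$, then*
$$
|(f^R)'(\theta)|\ge c\,\varepsilon^{-1/5}\Lambda^{\sqrt R/4},\qquad \sum_{j<R}\frac{|(f^j)'(\theta)|}{d(f^j\theta)}\le\frac{C}{\varepsilon^{4}\zeta_R}|(f^R)'(\theta)| .
$$

*(c) If $k>N_0$ and $\sigma$ is not $(k+1)$-good, then $\sum_{j<k}D_j/d(v_j)\le Ck^{411}D_k$.*

**Proof.** Let $\theta\in H$, and let $E$ be the $f$-image of the arc from $\theta$ to the nearest critical point. We claim that, for $1\le j\le\min(R,k+1)$,
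$$
\log|(f^{j-1})'|\ \text{ has variation at most }\log2\text{ on }E. \tag{4}
$$
Inductively, for $i<j$ the arc $f^{i-1}E$ has endpoint $\pm v_{i-1}$ and length at most $2\Delta D_{i-1}<2\zeta_i$. On this arc $|f''/f'|\le C$ if $i\le N_0+1$, because the arc then avoids $H$. Otherwise $|f''/f'|\le C\varepsilon^{-4}/\varrho_{i-1}$. The total variation is thus at most
$$
CN_0\varepsilon^{1/10}+C\varepsilon^{-4}\sum_{i>N_0}i^{-4000}=o(1),
$$
which proves (4).

*Proof of (b), given (a) at the index $R-1$.* By (4) and Lemma 3.1(b),
$$
|(f^R)'(\theta)|\ge\tfrac12|f'(\theta)|D_{R-1}\ge c\,\varepsilon^{-1/4}(\zeta_RD_{R-1})^{1/2}.
$$
This gives the first bound. We also have $|(f^R)'(\theta)|\ge\zeta_R|f'(\theta)|/(2\Delta)$. In the sum, the term $j=0$ is at most $C\varepsilon^{-4}|f'(\theta)|/\Delta$. The term $j\ge1$ is at most $4(\zeta_j/\varrho_{j-1})|f'(\theta)|/\Delta$. Since $\sum_j\zeta_j/\varrho_{j-1}\le1$, the second bound follows.

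*Proof of (a).* For $k\le N_0+1$ the orbit has avoided $H$, so $D_k\ge\Lambda^k$. For larger $k$ we argue by induction.

Let $\bar R=\lceil\log^3k\rceil$. If $v_i\in H$ with $i<k$, then $\Delta(v_i)\ge ck^{-4000}$, while $D_{\bar R-1}\ge k^{4001}$. Hence $R(v_i)\le\bar R$.

Cut the orbit into consecutive blocks, the block starting at $v_i$ having length $R(v_i)$. Each complete block has derivative at least $\Lambda$, by (b). An incomplete last block has derivative at least $c\varrho_k$, by (4). Therefore
$$
D_k\ge c\varrho_k\Lambda^{k/\bar R-1}\ge\Lambda^{\sqrt k}.
$$

*Proof of (c).* Suppose that time $k$ were interior to a block. Then $v_k$ would be within $2\zeta_j$ of $\pm v_{j-1}$ for some $j<\bar R$. This would give $\operatorname{dist}(v_k,Z)\ge\varrho_{j-1}/2\ge\varrho_k$, contrary to the hypothesis.

So all blocks before time $k$ are complete. We sum the second bound in (b) over them, using $d\ge c\varepsilon^{1/2}$ outside $H$. The derivatives at the ends of the blocks grow geometrically, so the sum is at most $C\varepsilon^{-4}\zeta_{\bar R}^{-1}D_k$. Finally, $\varepsilon^{-1}\le k^{100}$ and $\zeta_{\bar R}^{-1}\le k^{11}$. ∎

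**Proposition 3.3.** *There is $\varrho>0$, depending only on $\Sigma$, such that for every small $\eta$ and all large $\kappa$, the good parameters fill at least half of each window.*

**Proof.** Let $\mathcal E_k$ be the set of $\sigma\in I$ that are $k$-good but not $(k+1)$-good. For small $\varrho$ it is empty when $k\le l$. Let $k>l$ and $\sigma\in\mathcal E_k$.

*A lower bound on $D_k$.* We claim that
$$
D_k\ge c/(\eta\varepsilon). \tag{5}
$$
For $k>N_0$ this follows from Lemma 3.2(a). For $k\le N_0$, the orbit $v_l,\dots,v_k$ starts within $O(\eta)$ of $\theta_*$ and leaves a fixed neighborhood of $\{\pm\theta_*\}$. Near this periodic orbit $f=f_0+O(\varepsilon^2)$, and iterates have bounded distortion. The derivative therefore grows by a factor at least $c/\eta$ before the exit, and it keeps growing afterwards. Since $D_l\asymp1/\varepsilon$, this proves (5).

*Dependence on the parameter.* For any parameter in $I$, redefine $v_j$ and $D_j$ by using $\hat f$ in the steps $j\le N_0$ and $f$ in the later steps. For $k$-good parameters this changes nothing up to time $k$. The chain rule gives $\partial_\sigma v_j=(f^j)'(v_0)\,T_j$, where
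$$
T_j=\partial_\sigma v_0+\sum_{i<j}\frac{\partial_\sigma f(v_i)}{(f^{i+1})'(v_0)} .
$$
Here $\partial_\sigma v_0=O(\varepsilon)$ and $\partial_\sigma f_0=-u/(q^2u^2+\sigma^2)$. By (3), each term with $i<l$ is negative and of size $\asymp\varepsilon$. The terms with $l\le i\le N_0$ are $O(\varepsilon\Lambda^{l-i})$. The remaining terms sum to $o(\varepsilon)$ as long as $D_i\ge\frac12\Lambda^{\sqrt i}$. Under this condition,
$$
|T_j|\le C\varepsilon l\quad(j\le k),\qquad -T_k\asymp\varepsilon l. \tag{6}
$$

Put $\omega_j=1$ for $j\le N_0$ and $\omega_j=\varepsilon^{-4}/d(v_j)$ for $j>N_0$. Set
$$
\Omega_k=\sum_{j<k}\omega_jD_j,\qquad r=\frac{c_1}{\varepsilon l\,\Omega_k}.
$$
For the map used at step $j$, the gradient of the logarithm of its derivative is $O(\omega_j)$ within distance $c/\omega_j$ of $(v_j,\sigma)$.

Let $\sigma'$ move in $I\cap[\sigma-r,\sigma+r]$. As long as all $D_j(\sigma')$ with $j\le k$ stay within a factor 2 of $D_j(\sigma)$, (6) gives
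$$
\sum_{j<k}\omega_j\big(|v_j(\sigma')-v_j(\sigma)|+r\big)\le Cc_1 .
$$
Here we used $\varepsilon D_j\ge c$ for $j\ge l-1$. For a small constant $c_1$, this improves the factor 2. By continuity, the comparison and (6) hold on the whole interval.

*Measure estimate.* On this interval $v_k$ is monotone and has an image of bounded length. Its speed is $\asymp\varepsilon lD_k\ge cl$, while the points of $Z$ move at bounded speed. The part of the interval lying in $\mathcal E_k$ thus has measure at most $Cr\varrho_k\Omega_k/D_k$.

By (5), $r\le C|I|$. Covering $\mathcal E_k$ by such intervals with multiplicity at most two, we obtain
$$
|\mathcal E_k|\le C|I|\,\varrho_k\sup_{\mathcal E_k}\frac{\Omega_k}{D_k}.
$$
The supremum is at most $C$ for $k\le N_0$. For $k>N_0$ it is at most $k^{900}$, by Lemma 3.2(c). Hence $\sum_k|\mathcal E_k|\le(C\varrho+o(1))|I|$. ∎

We fix such a $\varrho$ and let $\Sigma_\kappa$ be the set of good parameters. Its measure is at least $c\eta$. From now on $\sigma\in\Sigma_\kappa$.

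### 3.3 The invariant density

Let $\mathcal L$ and $\mathcal L_0$ be the transfer operators of $f$ and $f_0$ with respect to $m$. Write $\|h\|_{BV}=\|h\|_1+\operatorname{Var}h$. We use the classical spectral gap for smooth expanding circle maps [5]: for some $\vartheta<1$, uniformly in $\sigma\in\Sigma$,
$$
\|\mathcal L_0^kh\|_{BV}\le C\vartheta^k\|h\|_{BV}+\Big|\int h\,dm\Big| . \tag{7}
$$

On $\{|\theta|\ge r\}$ with $r\ge C\varepsilon$, we can write $f=f_0\circ\phi$ with $\phi-\mathrm{id}=O(\varepsilon^2/|\theta|)$ and $\phi'-1=O(\varepsilon^2/\theta^2)$. Consequently
$$
\|(\mathcal L-\mathcal L_0)h\|_1\le
\begin{cases}C\varepsilon^2r^{-1}\|h\|_{BV}&\text{if $h=0$ on $\{|\theta|<r\}$},\\ C\varepsilon\|h\|_{BV}&\text{for every }h.\end{cases} \tag{8}
$$
The second case follows from the first by splitting $h$ at $|\theta|=C\varepsilon$.

**Lemma 3.4.** *If $\int h\,dm=0$, then $\|\mathcal L^kh\|_1\le Ce^{-c\sqrt k}\|h\|_{BV}$.*

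**Proof.** Define
$$
\mathcal Th=\mathcal L(1_{\mathbb T\setminus H}h),\qquad \mathcal T_jh=\mathcal L^j(1_{H\cap\{R=j\}}h).
$$
The set $H\cap\{R=j\}$ consists of at most four arcs, on which $f^j$ is monotone and at most three-to-one. On these arcs the variation of $1/|(f^j)'|$ is at most $C$ times its supremum. This follows from (4), because $f'$ is a rational function of $u$ of bounded degree. By Lemma 3.2(b), both $\|\mathcal T_j\|_{BV}$ and $m(R>j)$ are therefore at most $C\varepsilon^{1/5}e^{-c\sqrt j}$.

Next consider an arc that $\hat f^j$ maps once around $\mathbb T$. Its points that avoid $H$ for $j$ steps form at most $2j+1$ arcs. Bounded distortion of $\hat f^j$ then gives
$$
\|\mathcal T^jh\|_{BV}\le Cj\big(\Lambda^{-j}\|h\|_{BV}+\|h\|_1\big).
$$
By (7), (8) and telescoping, we also have $\|\mathcal T^jh-\mathcal L_0^jh\|_1\le Cj\varepsilon^{1/2}\|h\|_{BV}$. Apply these two bounds and (7) to $\mathcal T^j(\mathcal T^jh)$, with $j$ large and fixed. We find a constant $n_1$ such that
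$$
\|\mathcal T^{n_1}h\|_{BV}\le\tfrac14\|h\|_{BV}+C\Big|\int h\,dm\Big|\qquad\text{for all }h. \tag{9}
$$

Now let $h_0=h$ have mean zero, and put $h_k=\mathcal Th_{k-1}+\sum_{j=1}^k\mathcal T_jh_{k-j}$. By induction,
$$
\mathcal L^kh=h_k+\sum_{j=1}^k\mathcal L^j(1_{\{R>j\}}h_{k-j}). \tag{10}
$$
Integrating (10) gives
$$
\Big|\int h_k\,dm\Big|\le C\varepsilon^{1/5}\sum_{j\ge1}e^{-c\sqrt j}\|h_{k-j}\|_{BV}.
$$
Let $X_k=e^{\gamma\sqrt k}\|h_k\|_{BV}$, where $\gamma$ is a small constant. Iterate the definition of $h_k$ over $n_1$ steps, and use (9) together with $\sqrt k\le\sqrt{k-j}+\sqrt j$. This yields
$$
X_k\le\big(\tfrac12+C\varepsilon^{1/5}\big)\max_{j<k}X_j\qquad(k\ge n_1).
$$
Hence $X_k\le C\|h\|_{BV}$, and (10) completes the proof. ∎

Let $\nu=\mathcal L1-1$ and $N=\lceil\log^3\kappa\rceil$. If we remove the $s$-neighborhoods of $\pm e$ before applying $\mathcal L$, we approximate $\nu$ within $Cs$ in $L^1$ by a function of $BV$ norm at most $C/s$. Lemma 3.4 then gives, with a smaller $c$,
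$$
\|\mathcal L^k\nu\|_1\le Ce^{-c\sqrt k}. \tag{11}
$$
Thus
$$
\rho=\lim_{k\to\infty}\mathcal L^k1=1+\sum_{k\ge0}\mathcal L^k\nu
$$
is an even invariant density. Moreover, $\mathcal L^kh\to\rho\int h\,dm$ for all $h\in L^1$. The measure $\mu=\rho\,m$ is therefore ergodic, and every invariant set $E$ satisfies $m(E)=\mu(E)$.

**Lemma 3.5.** *(a) For $k\le N$, we have $\|\mathcal L^k\nu-\mathcal L_0^k\nu\|_1\le C\varepsilon^{7/6}$.*

*(b) We have $\|\rho-1\|_1\le C\varepsilon N$.*

*(c) If $|\psi(\theta)|\le\varepsilon^2/(\varepsilon^2+\theta^2)$, then $|\int\psi\,d\mu-\int\psi\,dm|\le\varepsilon^{8/7}$.*

**Proof.** Let
$$
H'=\{\varepsilon^{7/6}<|\theta|<\varepsilon^{5/6},\ d(\theta)>\varepsilon^{7/6}\},\qquad \nu_1=(\mathcal L-\mathcal L_0)1_{H'}.
$$
By (8), $\|\nu-\nu_1\|_1\le C\varepsilon^{7/6}$. The function $\nu_1$ is supported within $C\varepsilon^{5/6}$ of $\pi/2$, and $\|\nu_1\|_{BV}\le C\varepsilon^{-1/6}$ by Lemma 3.1(b).

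As long as the support of $\mathcal L_0^j\nu_1$ stays in a fixed neighborhood of $\pi/2$, its $BV$ norm is at most $Cq^j\varepsilon^{-1/6}$. This lasts at least until $q^j\asymp\varepsilon^{5/6}$. From then on the norm is at most $C\varepsilon^{2/3}$, by (7). In both cases (8) gives
$$
\|(\mathcal L-\mathcal L_0)\mathcal L_0^j\nu_1\|_1\le C\varepsilon^{5/3}.
$$
Telescoping shows that $\|\mathcal L^k\nu-\mathcal L_0^k\nu_1\|_1\le C\varepsilon^{7/6}$ for $k\le N$, which proves (a).

Part (b) follows from $\|\nu\|_1\le C\varepsilon$ and (11). For (c), the same two cases give $|\int\psi\,\mathcal L_0^k\nu_1\,dm|\le C\varepsilon^{5/3}$. Summing over $k\le N$ and using (11) for $k>N$, we bound the error by $CN\varepsilon^{7/6}$. ∎

## 4 Detailed analysis of the intermediate modes

### 4.1 Preliminaries on logarithmic potentials

For a function $h$ on $\mathbb T$, define
$$
V[h](t)=2\int\log|\sin(\theta-t)|\,h(\theta)\,dm(\theta),\qquad Ph(t)=\sum_{f_0(\theta)=t}h(\theta).
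$$
We shall see that mode $i$ grows at the rate $V[\rho](t_i)-V[\rho](t_n)$. Since $V[1]$ is constant, this rate is determined by the functions $V_k=V[\mathcal L^k\nu]$.

We regard even functions on $\mathbb T$ as functions of $w\in[0,\infty]$, so that $Ph=h\circ G+h\circ g$. Factoring the numerator of $\sin(f_0(\theta)-t)$ shows that
$$
V[\mathcal L_0h]=PV[h]+\text{const}\qquad\text{when }\int h\,dm=0.
$$
We also have $(Ph)'=\mathcal L_0h'$.

For $W>0$ put
$$
\varphi_W(w)=\sqrt{\big(1-K(w)/K(W)\big)_+}\,.
$$
Since $g\le w_1\le G$ on $[0,\infty]$, we have $P\varphi_{G(W)}=\varphi_W$.

**Lemma 4.1.** *(a) Suppose that $|h|\le1+\mathcal L^k1+\mathcal L^{k+1}1+\mathcal L_0^k\mathcal L1$ and $\|h\|_1\le a\le\frac12$. Then, for all $t$,*
$$
\int\big|\log|\sin(\theta-t)|\big|\,|h|\,dm\le Ca\big((k+1)^2\log\kappa+\log(1/a)\big).
$$

*(b) Up to an additive constant, $V_k$ agrees on the real diameter of the disc $|t-t_n|<c\varrho_k$ with a harmonic function bounded by $C4^k$ on that disc.*

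*(c) We have $\operatorname{Var}(V_0-4\delta\varphi_{Y^2})\le C\varepsilon^3$.*

**Proof.** (a) Let $L=C\varepsilon^{-4}$ be a Lipschitz constant of $f$, and let $r=\varrho_kL^{-k}/2$. Since $\sigma$ is good, an orbit segment of length $k$ has at most one point with $d<r$.

Let $s<r$. Every point has at most $3^k$ preimages under $f^k$. So the points whose first $k$ iterates meet $\{d<s\}$ have measure at most $(C/r)^ks$. At all other points, $|(f^k)'|\ge s(cr)^k$. Taking $s=|E|^{1/2}$, we obtain for every arc $E$
$$
\int_E\mathcal L^k1\,dm\le M|E|^{1/2},\qquad \log M\le C(k+1)^2\log\kappa .
$$
The other three densities satisfy a bound of the same form. It remains to split the integral at distance $(a/M)^4$ from $t$.

(b) Let $\mathfrak g(u)=\big|\log|(u+i)/(u-i)|\big|$. Poisson's formula gives, for complex $z$,
$$
2\int\log|\tan\theta-z|\,dm=\log|1+z^2|+\mathfrak g(z).
$$
Factor the numerator of $F^k(u)-\tan t$ and apply this formula to each root. Because $F^k(\pm i)=\pm i$, the terms $\log|1+z^2|$ add up to $\log(1+\tan^2t)$ plus a constant. Hence
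$$
V[\mathcal L^k1](t)=\text{const}+\sum_{F^k(u)=\tan t}\mathfrak g(u), \tag{12}
$$
where the sum runs over all $3^k$ complex roots.

The image of our disc under $\tan$ contains no critical value of $F^{k+1}$. The roots for $F^k$ and $F^{k+1}$ are thus analytic in $t$. Along the real diameter, each root stays real or stays in one open half-plane. Each term of (12) is therefore the restriction of a harmonic function $\pm\log|(u+i)/(u-i)|$.

Since $F$ is uniformly Lipschitz near its fixed points $\pm i$, the roots stay at distance at least $C^{-k-1}$ from them. So each term is $O(k+1)$, and (b) follows.

(c) We use (12) with $k=1$. For $|\tan t|\le Y$ all three roots are real, and the sum vanishes.

For $\tan t>Y$, put $s=Y/\tan t$ and $u=\delta z$. The cubic equation becomes $z^2+2sz+1=O(\delta^2)$. Its two nonreal roots solve a quadratic
$$
z^2+2s(1+\delta^2h_1)z+1+\delta^2h_2=0,
$$
where $h_1,h_2$ are analytic in $(s^2,\delta^2)$ near $[0,1]\times\{0\}$. The discriminant vanishes at $s=1$, so $(\operatorname{Im}z)^2=(1-s^2)(1+\delta^2h_3)$.

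We have $\mathfrak g(u)=\operatorname{artanh}\big(2|\operatorname{Im}u|/(1+|u|^2)\big)$. Also, $v=K(w)/K(Y^2)$ satisfies $s^2=v\big(1+\delta^2(1-v)h_4\big)$. The sum in (12) therefore equals
$$
4\delta\sqrt{1-v}\,(1+\delta^2h_5).
$$
The functions $h_j$ are analytic with bounded derivatives, and (c) follows. ∎

The rates must be controlled even when $t_i$ is arbitrarily close to $t_n$. For this purpose we use the seminorm
$$
[h]=\sup_{0\le t<t_n}\frac{|h(t_n)-h(t)|}{t_n-t}.
$$

**Lemma 4.2.** *Let $h$ have oscillation at most $a$ on $[0,t_n]$. Suppose that it agrees on $(t_n-r,t_n]$ with a harmonic function bounded by $M\ge2a$ on the disc $|t-t_n|<r$, where $r\le t_n$. Then*
$$
[h]\le Cr^{-1}a\log^2(M/a).
$$

**Proof.** The bound is immediate for $t_n-t\ge r/4$. On $[t_n-r/4,t_n]$, the Taylor polynomial of degree $C\log(M/a)$ approximates $h$ within $a$, and its derivative approximates $h'$ within $a/r$. Apply Markov's inequality to this polynomial minus $h(t_n)$. ∎

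### 4.2 A monotonicity property of the limit model

The next lemma explains the choice of the windows.

**Lemma 4.3.** *Let $\varphi=\varphi_{w_*}$. For all $J\ge1$ and $0\le w\le w_1$,*
$$
\sum_{j=0}^J\big(P^j\varphi(w_1)-P^j\varphi(w)\big)\ge c\,(w_1-w).
$$

**Proof.** A Pick function is holomorphic on the upper half-plane, with nonnegative imaginary part. We use its classical representation [9]. A Pick function extends as a real analytic function across $(\mathbb R\cup\{\infty\})\setminus E$, for a compact interval $E$, exactly when it has the form
$$
\text{const}+\int_E\frac{d\tau(a)}{a-w}
$$
with a finite measure $\tau\ge0$. We introduce three convex cones.

- $\mathcal C^+$ consists of these functions for $E=[-1,w_*]$.
- $\mathcal C^0$ consists of these functions for $E=[-1,-w_1]$. It contains only the constants if $w_1>1$.
- $\mathcal C^-$ consists of the negatives of Pick functions that are real analytic across $(g(-1),w_*)$. Here $g(-1)=-\min(1,w_1^2)$.

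We claim that $P^j\varphi=\Psi_j+\Phi_j$ on $[0,\infty]$, where $\Psi_j\in\mathcal C^0$, and $\Phi_j$ is continuous with $\Phi_j(w_*)=0$. Moreover, $\Phi_j$ equals some $\Phi_j^+\in\mathcal C^+$ on $(w_*,\infty)$ and some $\Phi_j^-\in\mathcal C^-$ on $(0,w_*)$.

For $j=0$, take $\Psi_0=\Phi_0^-=0$. The function $1-K/K(w_*)$ is a Pick function that is positive off $[-1,w_*]$ on the extended real line. Its square root therefore belongs to $\mathcal C^+$.

For the induction step, we differentiate logarithmically the identity $(a-G)(a-g)=q^{-2}a\,(S(a)-w)$ with respect to $a$. This gives
$$
P\Big(\frac1{a-\cdot}\Big)(w)=\frac1a+\frac{S'(a)}{S(a)-w},\qquad S'(a)=q^2\Big(1-\frac{w_1^2}{a^2}\Big). \tag{13}
$$
For $a=0$ the left side is a decreasing affine function.

Write $\Phi_j^+=\Phi^{\rm in}+\Phi^{\rm out}$. Here $\Phi^{\rm out}$ carries the part of $\tau$ on $[-1,-w_1)$, and both summands vanish at $w_*$.

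- Let $a\in[-1,-w_1]$, which requires $q\ge\frac12$. Then $S'(a)\ge0$ and $S(a)\in[-1,-4q\sigma]\subset[-1,-w_1]$. By (13), both $P\Psi_j$ and $P\Phi^{\rm out}$ lie in $\mathcal C^0$.
- Let $a\in[\max(-1,-w_1),w_*]$ with $a\ne0$. Then $S'(a)\le0$. If $a>0$, then $S(a)\ge w_*$. If $a<0$, then $S(a)\le-1$ when $w_1\ge1$, and $S(a)\le-4q\sigma\le-w_1^2$ when $w_1<1$. By (13), $P\Phi^{\rm in}\in\mathcal C^-$.

A point $w<w_*$ has both preimages above $w_*$. A point $w>w_*$ has $g(w)<w_*<G(w)$. Up to additive constants, we may therefore take
$$
\Psi_{j+1}=P\Psi_j+P\Phi^{\rm out},\qquad \Phi_{j+1}^-=P\Phi^{\rm in},\qquad \Phi^+_{j+1}=\Phi^{\rm in}\circ G-\Phi^{\rm out}\circ g+\Phi_j^-\circ g .
$$
The three terms of $\Phi^+_{j+1}$ are Pick functions, because $G$ and $-g$ are. On $(w_*,\infty]\cup(-\infty,-1)$, the map $G$ takes values in that same set, while $g$ takes values in $(g(-1),w_*)$ and satisfies $|g|<w_1$. So all three terms lie in $\mathcal C^+$. This proves the claim.

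It follows that $\Psi_j$ is nondecreasing on $[0,\infty)$. The function $\Phi_j$ is nonincreasing on $[0,w_*]$ and nondecreasing on $[w_*,\infty)$. For $w\in[w_*,w_1]$, every term of the sum in the lemma is thus nonnegative. The term $j=0$ is at least $c(w_1-w)$.

Now let $w\le w_*$, and put $w^*=G(w_*)=w_1^2/w_*$. Since $\Phi_{j+1}(0)=2\Phi^{\rm in}(w_1)-\Phi^{\rm in}(w^*)$, we have
$$
\Phi_j(w_1)-\Phi_{j+1}(0)=\Phi^{\rm out}(w_1)+\Phi^{\rm in}(w^*)-\Phi^{\rm in}(w_1).
$$
Concavity of $\Phi^{\rm out}$ gives $\Phi^{\rm out}(w_1)\ge(w_*/w_1)\big(\Phi^{\rm out}(w^*)-\Phi^{\rm out}(w_1)\big)$. Hence
$$
\Phi_j(w_1)-\Phi_{j+1}(0)\ge\frac{w_*}{w_1}\big(\Phi_j(w^*)-\Phi_j(w_1)\big)\ge0 .
$$
Using $\Phi_0(0)=0$ and $\Phi_J(w_1)\ge0$, we conclude that the sum in the lemma is at least
$$
\sum_{j=0}^J\big(\Phi_j(w_1)-\Phi_j(0)\big)\ge\frac{w_*}{w_1}\big(\varphi(w^*)-\varphi(w_1)\big)\ge c.\qquad∎
$$

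### 4.3 Sign of the growth rates

**Proposition 4.4.** *If $\eta$ is small enough and $\kappa$ is large, then $V[\rho]$ is finite everywhere and*
$$
V[\rho](t_n)-V[\rho](t)\ge c\,\varepsilon\,(t_n-t)\qquad(0\le t\le t_n).
$$

**Proof.** By (11) and Lemma 4.1(a), we have $V[\rho]=\text{const}+\sum_kV_k$. The defining integrals converge absolutely, and so does their sum.

Put $M_k=4\delta P^k\varphi_{Y^2}$ and $J=\lfloor\sqrt{\log\kappa}\rfloor$. For $k<l$, the function $M_k$ vanishes on $[0,t_n+c]$. For $j\ge0$, we have $M_{l+j}=4\delta P^j\varphi_W$, with $W=w_*+O(\eta)$ as in Section 3.2. Lemmas 3.5(a), 4.1(a) and 4.1(c) give
$$
\operatorname{osc}(V_k-M_k)\le\varepsilon^{8/7}\qquad(k\le N). \tag{14}
$$

*Properties of the main terms.* The derivative $\varphi_W'$ has mean zero and two inverse square-root singularities. Cutting these off at distance $s$ costs $C\sqrt s$ in $L^1$ and leaves a $BV$ norm at most $C/\sqrt s$. By (7),
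$$
\operatorname{osc}P^j\varphi_W\le\pi\|\mathcal L_0^j\varphi_W'\|_1\le C\vartheta^{j/2}. \tag{15}
$$

The only singular points of $P^j\varphi_W$ are $\pm f_0^{l+j}(v_0)$. For $j\le J$, they lie within $C^{j+1}\varepsilon\le\varepsilon^{1/2}$ of $\pm v_{l+j}$, by (3) and Lemma 3.1(a). They are therefore at distance at least $\varrho_{l+j}/2$ from $t_n$.

The inverse branches of $f_0$ contract a fixed complex strip around $\mathbb T$, and $K$ is injective. Hence each of the $2^j$ terms of $P^j\varphi_W$ extends to a bounded holomorphic function on the disc $|t-t_n|<c\varrho_{l+j}$. By (15) and Lemma 4.2,
$$
[P^j\varphi_W]\le C(1+j)^4\vartheta^{j/2}\qquad(j\le J). \tag{16}
$$

*The error terms.* We apply Lemma 4.2, together with Lemma 4.1(b), in three ranges of $k$. In the first two we use (14) and (15), and in the third (11) and Lemma 4.1(a). This gives
$$
\begin{aligned}
\sum_{k\le l+J}[V_k-M_k]&\le CN^5\varepsilon^{8/7},\\
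\sum_{l+J<k\le N}[V_k]&\le CN^5\big(\varepsilon^{8/7}+\varepsilon\vartheta^{J/2}\big),\\
\sum_{k>N}[V_k]&\le C\log\kappa\sum_{k>N}k^Ce^{-c\sqrt k}.
\end{aligned}
$$
All three sums are $o(\varepsilon)$. Therefore
$$
\Big[V[\rho]-4\delta\sum_{j=0}^JP^j\varphi_W\Big]=o(\varepsilon). \tag{17}
$$

*Conclusion.* By (16), the terms with $j>j_0$ have arbitrarily small total seminorm if the constant $j_0$ is large. This holds independently of $\eta$.

Fix such a $j_0$. For $j\le j_0$, the function $P^j\varphi_W$ tends to $P^j\varphi_{w_*}$ as $\eta\to0$. The convergence is uniform on $\mathbb T$ and uniform in $\sigma$. It is $C^1$ near $\arctan\sqrt{w_1}$, since the singular points tend to $\pm\theta_*$. Also, $t_n\to\arctan\sqrt{w_1}$ as $\kappa\to\infty$.

For small $\eta$ and large $\kappa$, Lemma 4.3 thus gives
$$
\sum_{j=0}^J\big(P^j\varphi_W(t_n)-P^j\varphi_W(t)\big)\ge c\,(t_n-t).
$$
Together with (17), this proves the proposition. ∎

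We now fix $\eta$. The measure of $\Sigma_\kappa$ is then at least a constant $c_0>0$ that depends only on $\Sigma$.

## 5 Extension to arbitrary dimension

### 5.1 Growth rates

In the coordinates $(\theta,y)$, recurrence (2) reads
$$
\theta\mapsto\tilde f(\theta,y),\qquad y_i\mapsto Q_i(\theta,y)\,y_i,\qquad Q_i=\frac{(\xi-\lambda_i)^2}{(\xi-\lambda_1)^2\cos^2\theta+(\xi-\lambda_n)^2\sin^2\theta}.
$$
Here $\tilde f(\cdot,0)=f$. The denominator is positive at $y=0$ because $\sigma\ne1$, so the map is smooth near $\mathbb T\times\{0\}$. Since $V[\rho]$ is finite, all logarithms below are $\mu$-integrable. We claim that
$$
\chi_i=\int\log Q_i(\theta,0)\,d\mu<0\quad(1<i<n),\qquad \chi=\int\log|f'|\,d\mu>0. \tag{18}
$$

At $y=0$ we have
$$
Q_i=\Big(\frac{\xi-\lambda_i}{\xi-\lambda_1}\Big)^2\,\frac{\cos^2f(\theta)}{\cos^2\theta},\qquad \frac{\xi-\lambda_n}{\xi-\lambda_1}=\frac{\tan f(\theta)}{\tan\theta}.
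$$
Invariance of $\mu$ then gives
$$
\frac{\chi_i}2=\int\log\Big|\frac{\xi-\lambda_i}{\xi-\lambda_1}\Big|\,d\mu=\int\log\Big|\frac{\xi-\lambda_i}{\xi-\lambda_n}\Big|\,d\mu .
$$
If $\sigma\lambda_i<\lambda_1$, then $0<\xi-\lambda_i<\xi-\lambda_1$ everywhere, so $\chi_i<0$. Otherwise
$$
\sigma(\xi-\lambda_i)=(\lambda_n-\lambda_1)\sin(\theta-t_i)\sin(\theta+t_i).
$$
As $\rho$ is even, $\chi_i/2=V[\rho](t_i)-V[\rho](t_n)$. This is negative by Proposition 4.4.

For the second claim, let $\mathcal J=|f'|\,(\rho\circ f)/\rho$. Since $\mathcal L\rho=\rho$, we have $\mathcal J\ge1$ almost everywhere for $\mu$. The ergodic averages of $\log\rho\circ f-\log\rho$ tend to zero in measure, so $\chi=\int\log\mathcal J\,d\mu$.

If $\chi$ were zero, then $\mathcal J=1$, and $f$ would be injective on a set of full $\mu$-measure. This would give $\|\mathcal L^k(h\rho)\|_1=\|h\rho\|_1$ for all bounded $h$ and all $k$. That contradicts $\mathcal L^k(h\rho)\to\rho\int h\,d\mu$, and (18) is proved.

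### 5.2 The basin of attraction

Let $\mathcal B$ be the Borel set of $(\theta_0,y_0)$ for which $y_k\to0$ geometrically and the empirical distribution of the $\theta_k$ converges weakly to $\mu$. The next lemma is an instance of the mechanism of [2, 4]. We give a proof, since $f$ has critical points.

**Lemma 5.1.** *As $y_0\to0$, we have $m\{\theta_0:(\theta_0,y_0)\in\mathcal B\}\to1$.*

**Proof.** Choose $a>0$ with $\chi_i<-3a$ for all $i$, and let $s=\min(a,\chi)/10$. Let $\Gamma$ be the set of points $\bar\theta$ whose orbit $\bar\theta_k=f^k(\bar\theta)$ equidistributes according to $\mu$ and satisfies, for all $k$ and $i$,
$$
\big|\log|(f^k)'(\bar\theta)|-k\chi\big|\le sk+C_0,\qquad \Big|\sum_{j<k}\log Q_i(\bar\theta_j,0)-k\chi_i\Big|\le sk+C_0 .
$$
By the ergodic theorem and Section 3.3, $m(\Gamma)\to1$ as $C_0\to\infty$. In this proof, constants may depend on $A$, $\sigma$ and $C_0$. For $\bar\theta\in\Gamma$, both $|f'(\bar\theta_k)|$ and $Q_i(\bar\theta_k,0)$ are at least $ce^{-2sk}$.

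*Estimates in a tube.* Let $r$ be small and $|y_0|\le r^3$. The *tube* around $\bar\theta\in\Gamma$ is given by $|\theta_j-\bar\theta_j|\le re^{-aj}$. Suppose that a sequence $\theta_j$ lies in the tube for $j<k$, and let $y_j$ be computed along it. Comparing $Q_i(\theta_j,y_j)$ with $Q_i(\bar\theta_j,0)$ gives, by induction,
$$
|y_j|\le Cr^3e^{-2aj}\qquad(j\le k). \tag{19}
$$
If the sequence is a true orbit, then also
$$
\partial\theta_j/\partial\theta_0=(1+O(r))\,(f^j)'(\bar\theta)\qquad(j\le k). \tag{20}
$$
To see this, let $\dot\theta_j=\partial\theta_j/\partial\theta_0$. Let $L_j$ be the maximum of $|\partial\log y_{i,j}/\partial\theta_0|$ over the nonzero components. Then $L_0=0$ and
$$
L_{j+1}\le L_j+Ce^{2sj}\big(|\dot\theta_j|+|y_j|L_j\big),\qquad \dot\theta_{j+1}=f'(\bar\theta_j)\,\dot\theta_j\big(1+O(re^{(2s-a)j})\big)+O(|y_j|L_j).
$$
Inductively, $L_j\le Ce^{(\chi+3s)j}$. The relative errors in $\dot\theta_j$ then have sum $O(r)$, which proves (20).

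*Shadowing.* Consider sequences with $|z_k|\le r^2e^{-ak}$. Compute $y_k$ along $\bar\theta_k+z_k$, and put
$$
E_j=\tilde f(\bar\theta_j+z_j,y_j)-f(\bar\theta_j)-f'(\bar\theta_j)z_j,\qquad z_k^{\rm new}=-\sum_{j\ge k}\frac{E_j}{(f^{j+1-k})'(\bar\theta_k)} .
$$
By (19), $|E_j|\le Cr^3e^{-2aj}$. The denominators have modulus at least $ce^{-2sk}$. Hence $|z_k^{\rm new}|\le r^2e^{-ak}$ for small $r$.

The Schauder–Tychonoff theorem, in the product topology, gives a fixed point. This fixed point defines a true orbit, starting at $\Theta(\bar\theta)=\bar\theta+z_0$. We have $(\Theta(\bar\theta),y_0)\in\mathcal B$.

*Measure of $\Theta(\Gamma)$.* Take distinct $\bar\theta,\hat\theta\in\Gamma$. Let $d_1$ be their distance, and $d_2$ the distance between their images under $\Theta$. Let $k$ be the first index with
$$
|(f^k)'(\bar\theta)|\max(d_1,d_2)\ge\tfrac14re^{-ak}.
$$
Iterate the arc $[\bar\theta,\hat\theta]$ with $y=0$, and the arc $[\Theta(\bar\theta),\Theta(\hat\theta)]$ with the initial value $y_0$. By (20), both stay in the tube of $\bar\theta$ before time $k$.

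At time $k$ their lengths are $(1+O(r))|(f^k)'(\bar\theta)|\,d_1$ and $(1+O(r))|(f^k)'(\bar\theta)|\,d_2$. If $k\ge1$, these lengths are $O(r)$, so the arcs do not wrap around $\mathbb T$. Corresponding endpoints are within $r^2e^{-ak}$ of each other. It follows that $d_1=(1+O(r))d_2$.

Thus $\Theta^{-1}$ is $(1+O(r))$-Lipschitz, and $\Theta(\Gamma)$ has outer measure at least $(1-O(r))\,m(\Gamma)$. Let $r\to0$, and then $C_0\to\infty$. ∎

### 5.3 Proof of Theorem 2.1

By Lemma 5.1 and Fubini's theorem, the vectors $r_0$ corresponding to $\mathcal B$ form a set of positive measure. The lemma also gives the last assertion of the theorem. Statement (a) holds by the definition of $\mathcal B$. The empirical distribution of $(\theta_k,y_k)$ converges to $\mu$ on $\mathbb T\times\{0\}$, and $\mu$ has no atoms.

(b) At $y=0$ we have $\bar\lambda=\lambda_1+(\lambda_n-\lambda_1)\sin^2\theta$. This function maps $m$ to the arcsine law, so Lemma 3.5(b) gives the first claim.

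The level $\sigma(\lambda_1+\lambda_n)/2$ corresponds to $|\theta|=\theta_*+O(\varepsilon^2)$, and $\sin^2\theta_*=\sigma/2$. Up to $o(1)$, the frequency of a change of sides is therefore the $m$-measure of the set where exactly one of $|\theta|$ and $|f_0(\theta)|$ is below $\theta_*$. The map $f_0$ preserves $m$ and sends $\{|\theta|<\theta_*\}$ into its complement. So this measure is $2m(|\theta|<\theta_*)=4\theta_*/\pi$.

(c) Apply Lemma 3.5(c) to the indicator function of $\{|\theta|<t\varepsilon\}$, divided by $1+t^2$.

(d) The ratio $\|A^{(p-1)/2}r_{k+1}\|/\|A^{(p-1)/2}r_k\|$ is a continuous positive function of $(\theta_k,y_k)$. At $y=0$ it equals $(1-\lambda_1/\xi)\,|\cos\theta/\cos f(\theta)|$. By invariance of $\mu$,
$$
\lim_{k\to\infty}\frac{\log\|r_k\|}k=-\int\psi\,d\mu,\qquad \psi=-\log\Big(1-\frac{\lambda_1}{\xi}\Big)=\log\frac{\kappa u^2+1}{(\kappa-\sigma)u^2+q}.
$$
We have $0\le\psi\le C\varepsilon^2/(\varepsilon^2+\theta^2)$, so Lemma 3.5(c) applies. Finally, $\int\log(a u^2+a')\,dm=2\log(\sqrt a+\sqrt{a'})$ for $a,a'>0$. Hence
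$$
\int\psi\,d\mu=2\log\frac{\sqrt\kappa+1}{\sqrt{\kappa-\sigma}+\sqrt{1-\sigma}}+O(\varepsilon^{8/7})=\frac{2\,(1-\sqrt{1-\sigma})}{\sqrt\kappa}+O(\kappa^{-4/7}).\qquad∎
$$

**Remark 5.2 (The activation test).** For MR and $y=0$,
$$
\tan\angle(r,Ar)=(\kappa-1)\kappa^{-1/2}\,|\sin\theta\cos\theta|.
$$
The eigenvector test of [7, Algorithms 1 and 2] is the inequality $\sin\angle(r_k,Ar_k)<\epsilon_{\rm eig}$. By Theorem 2.1(c), for fixed $\epsilon_{\rm eig}>0$ and large $\kappa$, it is met along the orbits of (1) starting in $\mathcal B$ with frequency at least a constant multiple of $\kappa^{-1/2}$.
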